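# A Short Proof of Global Optimality for Discrete-Continuous Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer, Danecker, and Weiser solve Zermelo's navigation problem in the plane by enumerating paths in a graph and refining them with Newton's method. We give a short, self-contained proof of their main result: a graph whose density does not depend on the tolerance suffices to reach the global optimum to any accuracy in finitely many steps. We assume a stationary wind that is slower than the aircraft and has three bounded derivatives, and the second order sufficient condition at one global minimizer. Newton steps are taken in function space. The proof inverts a single linear operator at the minimizer and needs no convex neighborhood. We treat their local convexity theorem separately. It is false on a full $H^1$-ball, and we prove it for the paths in such a ball whose speed lies between fixed positive bounds, which includes all feasible ones.

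**Keywords and phrases** free flight, Zermelo navigation, global optimization, shortest path, Newton's method

## 1 Introduction

The fastest route of an aircraft through a wind field [13] can be sought on a graph or by optimal control. Graph search is global but coarse, while Newton's method is accurate but local. Borndörfer, Danecker, and Weiser combined the two in [3]. In [4] they refine several graph paths, generated by Yen's algorithm [12], and show that one sufficiently dense graph leads to the global optimum for every tolerance.

The existing argument extends over three papers; see also the thesis [9]. In [4], the Ladyzhenskaya–Babuška–Brezzi (LBB) conditions are extended from the minimizer to a neighborhood, a graph path is placed in it, and a stopping rule is derived. The last two steps rest on a curvature bound and a Hessian bound from [5], both proved by long computations. Convergence of Newton's method is treated in [6], through LBB estimates on a $W^{1,\infty}$-neighborhood, explicit third derivative bounds, and an affine covariant Lipschitz condition. The inf-sup estimate there requires the optimal route to advance in a fixed direction. The recent work [7] obtains global guarantees for a different algorithm, based on the Hamilton–Jacobi–Bellman equation.

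We prove the result for the algorithm of [4] without using any of these estimates. Two elementary observations do the work.

- *Rotating and scaling a path moves its endpoint anywhere and keeps its speed constant.* This gives a one-line right inverse of the linearized speed constraint.
- *The constraint controls the tangential part of a velocity variation, and the Hessian controls the normal part.* The linearized optimality system can therefore be estimated pointwise.

Together they show that the optimality system has an invertible derivative at the minimizer, and the textbook Newton argument applies. The curvature bound and the stopping rule take a few lines each. The inf-sup hypothesis, the fixed direction, and the restriction of the wind to $1/\sqrt5$ times the airspeed all become unnecessary. Our constants depend only on the wind bounds and the other data listed in Section 2.1, but unlike [5, 6] we do not evaluate them.

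The guarantee for the algorithm is Theorem 6. The local convexity statement [4, Theorem 4] is not needed for it, and is false as printed (Example 7). Theorem 8 derives it from the same two observations under two-sided bounds on the speed, which hold automatically for feasible paths near the minimizer.

Several ingredients are not ours. The algorithm, its stopping rule, and the vanishing of the multiplier come from [4], and the rounding of a curve to the graph from [5]. Solving in $L^2$ and then recovering uniform bounds is a standard response to the two-norm discrepancy in optimal control; see [2, 10]. Reading regularity off the integrated Euler equation goes back to du Bois-Reymond and Hilbert. A right inverse for an arc length constraint, in the different setting of prescribed length, appears in [11, Lemma 2.4]. That functionals of this kind are generally not twice differentiable on $H^1$ is known [1, 8].

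## 2 The Free Flight Problem

### 2.1 The Continuous Problem

We identify the plane with $\mathbb C$ and write $p\cdot u=\operatorname{Re}(p\bar u)$ for the inner product. Integrals without limits are over $[0,1]$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the Lebesgue norms on this interval. Let $x_O\ne x_D$ be origin and destination, $d:=x_D-x_O$, and $\bar v$ the airspeed. The wind $w\in C^2(\mathbb C,\mathbb C)$ satisfies $|w|\le \bar c_0<\bar v$.

Paths belong to $X:=\{\xi\in H^1([0,1],\mathbb C):\xi(0)=x_O,\ \xi(1)=x_D\}$, and we always write $p:=\xi_\tau$. The flight time is $T(\xi):=\int f(\xi,p)$, where $f=f(x,p)\ge0$ solves

$$|p-f\,w(x)|=\bar v f. \tag{1}$$

Thus $|p|/(\bar v+\bar c_0)\le f\le |p|/(\bar v-\bar c_0)$, and explicitly

$$f=\frac{s-w\cdot p}{\bar v^2-|w|^2},\qquad s:=\sqrt{(w\cdot p)^2+(\bar v^2-|w|^2)|p|^2}.$$

Since $T$ is invariant under reparametrization, one prescribes constant speed. With $z=(L,\xi)$, the problem is

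$$\min_{L>0,\ \xi\in X}T(\xi)\quad\text{subject to}\quad g(z):=\tfrac12(|p|^2-L^2)=0\ \text{ a.e.} \tag{2}$$

Let $z^*=(L^*,\xi^*)$ be a global minimizer. A star denotes evaluation at $z^*$. Every path can be reparametrized to constant speed, so $\xi^*$ minimizes $T$ on all of $X$. In particular, no piece of $\xi^*$ takes longer than its chord. With $\kappa:=(\bar v+\bar c_0)/(\bar v-\bar c_0)$, this gives

$$L^*|\tau-\sigma|\le\kappa\,|\xi^*(\tau)-\xi^*(\sigma)|,\qquad |d|\le L^*\le\kappa|d|. \tag{3}$$

Hence all global minimizers lie in a filled ellipse $\Omega$ with foci $x_O$ and $x_D$.

Variations $\delta z=(\delta L,\delta\xi)$ belong to $\delta Z:=\mathbb R\times H_0^1$, with $\|\delta z\|^2:=\delta L^2+\|\delta\xi\|_2^2+\|\delta\xi_\tau\|_2^2$. We identify $\delta\xi$ with $u:=\delta\xi_\tau$, an arbitrary $L^2$-function of mean zero. Note that $\|\delta\xi\|_\infty\le\|u\|_1$.

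The quadratic form $s^2$ has determinant $\bar v^2(\bar v^2-|w|^2)$, so differentiating its square root twice gives

$$f_{pp}[u]^2=(b\cdot u)^2,\qquad b:=\bar v s^{-3/2}\,ip.$$

For $p\neq0$, **the vectors $p$ and $b$ form an orthogonal basis of the plane.** If the speed $|p|$ is bounded away from $0$ and $\infty$, the linearized constraint and the second variation are

$$g'(z)\delta z=p\cdot u-L\,\delta L,\qquad T''(\xi)[\delta\xi]^2=\int (b\cdot u)^2+2f_{xp}[\delta\xi,u]+f_{xx}[\delta\xi]^2. \tag{4}$$

We assume the following throughout.

- **(W)** The derivatives of $w$ of orders $1,2,3$ are bounded by $\bar c_1,\bar c_2,\bar c_3$ within some distance $\rho>0$ of $\Omega$.
- **(S)** There is $\underline{\mathcal B}>0$ with $T''(\xi^*)[\delta\xi]^2\ge\underline{\mathcal B}\|\delta z\|^2$ for all $\delta z\in\ker g'(z^*)$.

These are hypotheses of [4, Theorem 4]. The margin $\rho$ makes explicit that the wind bounds must apply to paths near $\xi^*$.

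The *data* are $\bar v,\bar c_0,\dots,\bar c_3,\rho,|d|,\underline{\mathcal B}$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the data. Put $r_0:=\min(\rho,|d|/2)$. On the sets

$$|x-\xi^*(\tau)|\le r_0,\qquad |p-p^*(\tau)|\le r_0, \tag{5}$$

$f$ is a smooth function of $(w(x),p)$ restricted to a compact set with $p\ne0$. Its derivatives up to order three are therefore $O(1)$ there, as are $|p|^{\pm1}$ and $|b|^{\pm1}$.

### 2.2 The Discrete Problem

▶ **Definition 1** ([3])**.** *A finite digraph with vertex set $V\subset\Omega$ containing $x_O,x_D$ is $(h,l)$-dense if every point of $\Omega$ is within distance $h$ of a vertex, and any two vertices at distance at most $l+2h$ are joined in both directions.*

A graph path $x_O=x_0,\dots,x_n=x_D$ is identified with the piecewise linear $\xi_G\in X$ satisfying $\xi_G(j/n)=x_j$. Arcs are weighted by flight time, so the path has weight $T(\xi_G)$. Yen's algorithm [12] lists the finitely many simple paths by nondecreasing weight.

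### 2.3 The Hybrid Algorithm

For $\chi=(L,\xi,\lambda)$, the gradient of the Lagrangian $T(\xi)+\int\lambda\, g(z)$ with respect to $(\delta L,u,\delta\lambda)$ is

$$F(\chi)=\Big(-L\!\int\!\lambda,\ \ P\Big(f_p+\int_\tau^1 f_x+\lambda p\Big),\ \ g(z)\Big),$$

where $P$ subtracts the mean. The Karush–Kuhn–Tucker system is $F(\chi)=0$. Increments of $\chi$ and values of $F$ are taken in the Banach space $Y$ of triples $(\delta L,u,\delta\lambda)$ with $\int u=0$ and finite norm

$$\|(\delta L,u,\delta\lambda)\|_Y:=|\delta L|+\|u\|_\infty+\|\delta\lambda\|_\infty .$$

Since $\xi^*$ minimizes $T$ on $X$, the first variation $\int(f_p^*+\int_\tau^1f_x^*)\cdot u$ vanishes for every bounded $u$ of mean zero. Hence

$$f_p^*+\int_\tau^1f_x^*\quad\text{is constant a.e.}, \tag{6}$$

and $\chi^*:=(z^*,0)$ is a zero of $F$.

To *refine* a graph path $\xi_G$, apply Newton's method to $F$, starting from $\chi^0(\xi_G):=(\|p_G\|_1,\xi_G,0)$. In [4], runs that do not converge quadratically are discarded. We fix a concrete test for this. Let $e_k:=2^{-2^k}$, and let $N\ge0$ be the least integer with $4e_N\le TOL$. A run is abandoned as soon as an iterate $\chi^k$, $k\le N$, is undefined or violates one of

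$$\big\||p^k|-L^k\big\|_\infty\le e_k,\qquad \|\chi^k-\chi^{k-1}\|_Y\le2e_{k-1}\quad(\text{the latter for }k\ge1). \tag{7}$$

Otherwise it returns $z^N$.

**Algorithm 1** ([4])**.** *Input:* an $(h,l)$-dense digraph, $\epsilon>0$, and $TOL>0$.

1. Set $T_C:=\infty$.
2. For each simple path $\xi_G$, in order of nondecreasing flight time:
   - If $T(\xi_G)-T_C\ge\epsilon$, go to step 3.
   - Refine $\xi_G$. If this returns $z=(L,\xi)$ with $T(\xi)<T_C$, set $z_C:=z$ and $T_C:=T(\xi)$.
3. Return $z_C=(L_C,\xi_C)$.

## 3 Global Optimality

We show in turn that Newton's method converges near $\chi^*$, that the graph supplies a starting point there, and that the stopping rule is safe.

Every path has $\int p=d$. Any $q\in L^2$ can therefore be turned into a variation of mean zero by adding a complex multiple of $p$:

$$\int\big(q+\gamma(q)\,p\big)=0\qquad\text{for}\qquad\gamma(q):=-\frac1d\int q\in\mathbb C. \tag{8}$$

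The added term is an infinitesimal rotation and scaling of the path about $x_O$.

▶ **Lemma 2.** *Let $z=(L,\xi)$ have speed bounded away from $0$ and $\infty$. For real $\mu\in L^2$ put $q:=\mu p/|p|^2$ and $\gamma:=\gamma(q)$, and let $S_z\mu\in\delta Z$ be given by $\delta L=L\operatorname{Re}\gamma$ and $u=q+\gamma p$. Then*

$$g'(z)S_z\mu=\mu+2g(z)\operatorname{Re}\gamma .$$

*In particular, $S:=S_{z^*}$ is a right inverse of $g'(z^*)$ with $\|S\|\lesssim1$.*

**Proof.** We have $p\cdot u=\mu+|p|^2\operatorname{Re}\gamma$ and $L\,\delta L=L^2\operatorname{Re}\gamma$. At $z^*$ we have $g=0$, $\|q\|_2=\|\mu\|_2/L^*$, and $|\gamma|\le\|q\|_2/|d|$. ◀

▶ **Theorem 3.** *Assume (W) and (S). There is $R_0\in\,]0,\frac12]$, depending only on the data, such that for $0<R\le R_0$ and $\|\chi^0-\chi^*\|_Y\le R$ all Newton iterates exist and satisfy $\|\chi^k-\chi^*\|_Y\le 2Re_k$.*

**Proof.** We first invert $F'(\chi^*)$ on $Y$. Let $(\alpha,\varphi,\mu)\in Y$ have norm $1$. In weak form, the equation $F'(\chi^*)(\delta z,\delta\lambda)=(\alpha,\varphi,\mu)$ says that $g'(z^*)\delta z=\mu$ and

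$$T''(\xi^*)[\delta\xi,\eta]+\int\delta\lambda\;g'(z^*)y=\alpha\ell+\int\varphi\cdot\eta_\tau\qquad\text{for all }y=(\ell,\eta)\in\delta Z .$$

By Lemma 2, $\delta Z=\ker g'(z^*)\oplus\operatorname{im}S$. Testing with $y\in\ker g'(z^*)$ determines a unique $\delta z\in S\mu+\ker g'(z^*)$, by (S) and the Lax–Milgram lemma. Testing with $y=S\nu$ then prescribes $\int\delta\lambda\,\nu$ as a bounded functional of $\nu\in L^2$, which determines $\delta\lambda$. So there is exactly one solution in $\delta Z\times L^2$, and $\|\delta z\|+\|\delta\lambda\|_2\lesssim1$.

Pointwise, the last two components of the equation read

$$(b^*\cdot u)\,b^*+\delta\lambda\,p^*=\varphi+\psi,\qquad p^*\cdot u=\mu+L^*\delta L .$$

Here $\psi$ collects $-f^*_{px}\delta\xi$, the integral $-\int_\tau^1(f^*_{xx}\delta\xi+f^*_{xp}u)$, and the mean removed by $P$. Thus $\|\psi\|_\infty\lesssim\|u\|_2+\|\delta\lambda\|_2\lesssim1$. Since $b^*\perp p^*$, the first equation bounds $b^*\cdot u$ and $\delta\lambda$ uniformly, and the second bounds $p^*\cdot u$. Hence the solution lies in $Y$, and $\|F'(\chi^*)^{-1}\|\lesssim1$.

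The rest is the usual Newton estimate. By the derivative bounds on (5), $F$ is differentiable on the $Y$-ball of radius $r_0$ about $\chi^*$, and $F'$ has Lipschitz constant $O(1)$ there. Let $K\ge1$ bound this constant and $\|F'(\chi^*)^{-1}\|$, and set $R_0:=\min(r_0,1/(2K^2))$. If $e:=\|\chi-\chi^*\|_Y\le R$, the Neumann series gives $\|F'(\chi)^{-1}\|\le2K$. The next iterate therefore has error at most

$$2K\,\|F(\chi^*)-F(\chi)-F'(\chi)(\chi^*-\chi)\|_Y\le K^2e^2\le \frac{e^2}{2R}.$$

As $e_0=\frac12$ and $e_{k+1}=e_k^2$, the claim follows by induction. ◀

Next we find a starting point in the graph. It has to be a simple path, because Yen's algorithm lists no others.

▶ **Lemma 4.** *Assume (W). There is $\theta>0$, depending only on the data, such that for $0<R\le1$ every $(h,l)$-dense digraph with $l>0$ and $l+h/l\le\theta R$ contains a simple path $\xi_R$ with $\|\chi^0(\xi_R)-\chi^*\|_Y\le R$.*

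**Proof.** By (1), $p=f\,(w+\bar va)$ with a unit vector $a$, the heading. Differentiating (1) with respect to $p$ gives $f_p=a/(\bar v+a\cdot w)$. Therefore

$$a^*=\frac{f^*_p}{|f^*_p|},\qquad p^*=L^*\frac{w(\xi^*)+\bar va^*}{|w(\xi^*)+\bar va^*|},$$

with denominators at least $1/(2\bar v)$ and $\bar v-\bar c_0$, respectively. By (6), $f_p^*$ is Lipschitz in $\tau$ with constant $O(1)$. Hence so are $a^*$ and $p^*$.

Take $\theta\le|d|$, so that $n:=\lceil L^*/l\rceil\le2L^*/l$. Choose vertices $x_j$ within distance $h$ of $\xi^*(j/n)$, with $x_0=x_O$ and $x_n=x_D$. Consecutive ones are at most $l+2h$ apart. By (3), any two are at least $l/(2\kappa)-2h$ apart, which is positive if $\theta<1/(4\kappa)$. So they form a simple path $\xi_R$.

On each interval $[j/n,(j+1)/n]$, the velocity $p_R$ differs from the mean of $p^*$ over that interval by at most $2nh$. Thus

$$\big|\|p_R\|_1-L^*\big|\le\|p_R-p^*\|_\infty\lesssim\frac1n+nh\lesssim l+\frac hl\le\theta R,$$

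and a small enough $\theta$ gives the claim. ◀

In particular, Lemma 4 covers the choice $l=\mathrm{const}\cdot\sqrt h$ of [4] for small $h$. The stopping rule rests on the following bound, which needs no restriction to a neighborhood.

▶ **Lemma 5.** *Assume (W). There is $\overline{\mathcal B}>0$, depending only on the data, with $T(\xi)-T(\xi^*)\le\frac12\overline{\mathcal B}\,\|p-p^*\|_2^2$ for all $\xi\in X$.*

**Proof.** Put $\Delta:=|\xi-\xi^*|+|p-p^*|$. Pointwise,

$$f(\xi,p)-f^*-f_x^*\cdot(\xi-\xi^*)-f_p^*\cdot(p-p^*)\lesssim\Delta^2 .$$

Where $\Delta\le r_0$, this is Taylor's theorem. Elsewhere each term is $O(1+\Delta)=O(\Delta^2)$, because $f\lesssim|p|$. Now integrate. The linear terms vanish by (6), and $\|\Delta\|_2\le2\|p-p^*\|_2$. ◀

▶ **Theorem 6.** *Assume (W) and (S). Fix $0<R\le R_0$ with $2\overline{\mathcal B}R^2\le1$, put $\epsilon:=\frac12\overline{\mathcal B}R^2$, and take any $(h,l)$-dense digraph with $l>0$ and $l+h/l\le\theta R$. These conditions involve only the data.*

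*For every $TOL>0$, Algorithm 1 terminates and returns $z_C$ with*

$$T(\xi_C)-T(\xi^*)\le TOL,\qquad\big\||p_C|-L_C\big\|_\infty\le TOL .$$

*The number of refined paths is bounded independently of $TOL$. Each takes at most $N$ Newton steps, where $N=\log_2\log_2(1/TOL)+O(1)$ as $TOL\to0$.*

*If, as in [4], $z^*$ is the only global minimizer, then also $|L_C-L^*|+\|p_C-p^*\|_\infty\le TOL$ for all sufficiently small $TOL$.*

**Proof.** The graph is fixed and has finitely many simple paths, which gives termination and the operation count. Every accepted run satisfies the speed estimate by (7).

Let $\xi_R$ be the path of Lemma 4. Lemma 5 gives $T(\xi_R)\le T(\xi^*)+\epsilon$. If the algorithm stops at some $\xi_G$ without having refined $\xi_R$, then

$$T_C\le T(\xi_G)-\epsilon\le T(\xi_R)-\epsilon\le T(\xi^*).$$

Otherwise $\xi_R$ is refined. By Theorem 3 its iterates satisfy $\|\chi^k-\chi^*\|_Y\le2Re_k\le e_k$, so they pass (7). Lemma 5 then yields $T_C-T(\xi^*)\le2\overline{\mathcal B}R^2e_N^2\le TOL$.

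For the last claim, note that a run abandoned for one $N$ is abandoned for all larger $N$. As there are finitely many paths, for small $TOL$ only runs that satisfy (7) for all $k$ are accepted. Such a run converges to some $\chi^\infty=(z^\infty,\lambda^\infty)$ with $z^\infty$ feasible, and

$$\|\chi^N-\chi^\infty\|_Y\le\sum_{k\ge N}2e_k\le4e_N\le TOL .$$

If $z^\infty\ne z^*$, then $T(\xi^N)\to T(\xi^\infty)>T(\xi^*)$. By the first part, such a run cannot supply the output once $TOL$ is small. ◀

## 4 Local Convexity

In [4], problem (2) is called convex near $z^*$ if the LBB conditions hold there. At a point $z$, these require constants $C,\beta>0$ with

$$\sup_{\delta z\ne0}\frac{\int\mu\,g'(z)\delta z}{\|\delta z\|}\ge C\|\mu\|_2\quad\forall\mu\in L^2,\qquad T''(\xi)[\delta\xi]^2\ge\beta\|\delta z\|^2\quad\forall\delta z\in\ker g'(z). \tag{9}$$

Theorem 4 of [4] asserts (9) for every $z$, feasible or not, in an $H^1$-ball about $z^*$. This fails even without wind.

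▶ **Example 7.** Let $w=0$, $\bar v=1$, $x_O=0$, and $x_D=1$, so that $p^*=L^*=1$. On $\ker g'(z^*)$ we have $\operatorname{Re}u=\delta L=0$ and $T''(\xi^*)[\delta\xi]^2=\|u\|_2^2$. Together with Lemma 2, this gives (9) at $z^*$. For $0<t<\frac12$ let $z=(1,\xi)$ have the real velocity

$$p=-\frac{t}{1-2t}\ \text{ on }]0,t[,\qquad p=\frac{1-t}{1-2t}\ \text{ on }]t,1[.$$

Then $\int p=1$, $\int1/p=0$, and $\|z-z^*\|\to0$ as $t\to0$. The function $\mu=1/p$ is orthogonal to the range of $g'(z)$. The variation $\delta L=1$, $u=1/p$ lies in $\ker g'(z)$ and has $T''(\xi)[\delta\xi]^2=0$. So both conditions in (9) fail at $z$.

Bounds on the speed repair the statement, with distances still measured in $H^1$.

▶ **Theorem 8.** *Assume (W) and (S), and let $M\ge1$. There are $R_C,C,\beta>0$, depending only on the data and $M$, such that (9) holds whenever $\|z-z^*\|\le R_C$ and $1/M\le|p|\le M$ a.e.*

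*In particular, (9) holds at all feasible points of an $H^1$-ball about $z^*$, and at all points of a $W^{1,\infty}$-ball about $z^*$, with radii and constants depending only on the data.*

**Proof.** Let $r:=\|z-z^*\|\le r_0$, and let hidden constants also depend on $M$. On the product of a disc $|x-\xi^*(\tau)|\le r_0$ and an annulus of velocities, $b$, $f_{xp}$, and $f_{xx}$ are bounded and Lipschitz. Along $\xi$ they therefore differ from their starred values by $O(r)$ in $L^2$. Likewise $\|g(z)\|_2\lesssim r$.

Lemma 2 now gives $\int\mu\,g'(z)S_z\mu\ge(1-O(r))\|\mu\|_2^2$ and $\|S_z\mu\|\lesssim\|\mu\|_2$. This is the first condition for small $r$.

For the second, let $\delta z\in\ker g'(z)$ with $\|\delta z\|=1$. We move it into $\ker g'(z^*)$ while almost preserving the leading term in (4). Define $q$ by

$$p^*\cdot q=L^*\delta L,\qquad b^*\cdot q=b\cdot u .$$

Since $p\cdot u=L\,\delta L$, we have

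$$p^*\cdot(q-u)=(L^*-L)\delta L+(p-p^*)\cdot u,\qquad b^*\cdot(q-u)=(b-b^*)\cdot u .$$

The Cauchy–Schwarz inequality gives $\|q-u\|_1\lesssim r$, so $\gamma:=\gamma(q)=\gamma(q-u)=O(r)$. By (8),

$$\tilde u:=q+\gamma p^*,\qquad\delta\tilde L:=\delta L+L^*\operatorname{Re}\gamma$$

define a variation $\delta\tilde z\in\ker g'(z^*)$, and

$$|\delta\tilde L-\delta L|+\|\tilde u-u\|_1+\|\delta\tilde\xi-\delta\xi\|_\infty+\|b^*\cdot\tilde u-b\cdot u\|_\infty\lesssim r .$$

Thus the integral of each of the three terms in (4) changes by $O(r)$ when $(\xi,\delta\xi)$ is replaced by $(\xi^*,\delta\tilde\xi)$. By (S),

$$T''(\xi)[\delta\xi]^2\ge\underline{\mathcal B}\|\delta\tilde z\|^2-O(r).$$

Expanding $u$ in the basis $p,b$ gives $1\lesssim|\delta L|+\|b\cdot u\|_2\lesssim\|\delta\tilde z\|+r$. The second condition follows for small $r$.

In the two special cases, a radius of at most $|d|/2$ ensures $\big||p|-L^*\big|\le|d|/2$, so $M$ is determined by the data. ◀

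## 5 Conclusion

Under the wind bounds (W) and the second order condition (S), global optimality of the discrete-continuous algorithm follows from one linear estimate at the minimizer, a rounding argument, and Taylor's theorem. Rotating and scaling the path provides both the right inverse needed for that estimate and the corrected local convexity theorem.

We have counted Newton steps in function space and have not analyzed the cost of discretizing them. For a polygonal path, the right inverse of Lemma 2 preserves piecewise constant functions on the same mesh, which may be useful for such an analysis.
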